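# A block elimination proof of Tikhonov regularization results for the second-order cone complementarity problem with the Cartesian $P_0$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main results of Pan and Chen on Tikhonov regularization of the second-order cone complementarity problem. For a continuous mapping with the Cartesian $P_0$-property, each regularized problem has exactly one solution, which depends continuously on the positive regularization parameter. If the original solution set is also nonempty and bounded, the iterates of the inexact Fischer–Burmeister regularization method are bounded and approach that set as the parameters and tolerances tend to zero. The proof eliminates one block of variables at a time. It uses neither the mountain pass theorem nor degree theory, and the only fixed point theorem it needs is the contraction principle. Differentiability and Condition A of Pan and Chen are not assumed.

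*Keywords:* Second-order cone complementarity problem; Tikhonov regularization; Cartesian $P_0$-property; Block elimination

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The second-order cone complementarity problem SOCCP($F$) asks for $x\in\mathbb R^n$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, $n_1+\cdots+n_m=n$, and

$$\mathcal K^l:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}\mid x_0\ge\|\bar x\|\},\qquad \mathcal K^1:=\mathbb R_+.$$

We denote the solution set of (1) by $\mathcal S^*$. Tikhonov regularization replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and lets $\varepsilon\downarrow0$.

Facchinei and Kanzow [3] analysed this method for $P_0$-functions on the nonnegative orthant. Pan and Chen [11] treated second-order cones, assuming that $F$ is continuously differentiable, has the Cartesian $P_0$-property, and satisfies an asymptotic hypothesis called Condition A. Their Theorems 3.1, 4.2 and 5.1 assert the following.

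- **(a)** For each $\varepsilon>0$, SOCCP($F_\varepsilon$) has exactly one solution $x(\varepsilon)$.
- **(b)** If $\mathcal S^*$ is nonempty and bounded, then $x(\varepsilon)$ is bounded on each interval $(0,\bar\varepsilon]$, and its distance to $\mathcal S^*$ tends to zero with $\varepsilon$.
- **(c)** If $\mathcal S^*$ is nonempty and bounded, $\varepsilon_k\to0^+$, and the Fischer–Burmeister (FB) merit function of SOCCP($F_{\varepsilon_k}$) at $x^k$ tends to zero, then $\{x^k\}$ is bounded and its accumulation points lie in $\mathcal S^*$.

Their proof needs the smoothness of the FB merit function, a theorem on its stationary points, a growth lemma, a coercivity argument, and the mountain pass theorem.

The shortest alternative known to us is topological. It was developed by Gowda and Sznajder [7], Gowda and Tawhid [8], and Ravindran and Gowda [12], and is presented for Cartesian products of convex sets by Facchinei and Pang [4, Sections 3.5, 3.6 and 12.2]. It first derives an a priori bound by separating the bounded and unbounded blocks of a sequence, and then applies degree theory to injective mappings and their limits. That theory already dispenses with differentiability and Condition A, and the inequality of Bi, Pan and Chen [1] connects it with the FB function. Our contribution is therefore the proof, rather than the weaker hypotheses.

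We replace both that a priori bound and the degree theory by one induction. With the other blocks held fixed, the first block of a regularized problem is strongly monotone. Solving it leaves a problem of the same type with one block fewer. This yields existence, uniqueness and continuous dependence together. Boundedness then follows because a continuous image of a ball is connected.

Elimination is itself a classical idea for $P$-matrices and mappings with $P$-matrix Jacobians; see Gale and Nikaido [6] and Cottle [2]. Pan and Chen prove that Schur complements of matrices inherit the Cartesian $P$-property [11, Proposition 2.1]. Our induction step is a nonlinear version of that argument, applied to the complementarity problem itself instead of its Jacobian.

Section 2 collects the elementary facts we need. Sections 3, 4 and 5 prove (a), (b) and (c), respectively, for every continuous $F$ with the Cartesian $P_0$-property. No result of [11] is used.

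Throughout, norms and inner products are Euclidean. Vectors and mappings are split into blocks as $x=(x_1,\dots,x_m)$ and $F=(F_1,\dots,F_m)$, with $x_i,F_i(x)\in\mathbb R^{n_i}$. The projection onto a nonempty closed convex set $C$ is $\Pi_C$, and $[x]_+$ is the projection onto the cone under consideration.

## 2. Preliminaries

Recall that $\Pi_C$ is nonexpansive and that

$$x=\Pi_C(x-y)\iff x\in C\ \text{ and }\ \langle y,v-x\rangle\ge0\ \text{ for all }v\in C. \tag{2}$$

Call a pair $(x,y)$ *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Each $\mathcal K^l$ is self-dual, so $(x,y)$ is complementary exactly when every $(x_i,y_i)$ is complementary in $\mathcal K^{n_i}$. Taking $v=0$ and $v\in x+\mathcal K$ in (2) shows that

$$(x,y)\text{ is complementary}\iff x=[x-y]_+. \tag{3}$$

Any two complementary pairs $(x,y)$ and $(x',y')$ in $\mathcal K^l$ satisfy

$$\langle x-x',y-y'\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0. \tag{4}$$

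**Definition 2.1.** Let $\sigma\ge0$. A mapping $G:\mathbb R^n\to\mathbb R^n$ has *property $P(\sigma)$* if, whenever $x\ne x'$, some index $i$ satisfies

$$x_i\ne x_i'\quad\text{and}\quad\langle x_i-x_i',G_i(x)-G_i(x')\rangle\ge\sigma\|x_i-x_i'\|^2. \tag{5}$$

The *Cartesian $P_0$-property* is property $P(0)$.

If $F$ has the Cartesian $P_0$-property, then $F_\varepsilon$ has property $P(\sigma)$ for $0\le\sigma\le\varepsilon$. For $m=1$ and $\sigma>0$, property $P(\sigma)$ is strong monotonicity with modulus $\sigma$.

In Section 5 we also use the Jordan product on $\mathbb R^l$,

$$x\circ y:=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x),$$

which is the ordinary product when $l=1$. It is bilinear and commutative, and expanding both sides gives $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. Every square $x^2:=x\circ x$ lies in $\mathcal K^l$, and every $z\in\mathcal K^l$ has a unique square root $z^{1/2}$ in $\mathcal K^l$ [5].

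## 3. Existence and continuity of regularized solutions

We begin with the classical existence result for one strongly monotone block. For completeness we include a proof, based on the contraction argument of Lions and Stampacchia [9].

**Lemma 3.1.** *If $g:\mathbb R^l\to\mathbb R^l$ is continuous and strongly monotone with modulus $\sigma>0$, then $(x,g(x))$ is complementary in $\mathcal K^l$ for some $x$.*

**Proof.** Fix $\rho>\|g(0)\|/\sigma$ and put $C:=\{v\in\mathcal K^l\mid\|v\|\le\rho\}$. We first find $x\in C$ with

$$\langle g(x),v-x\rangle\ge0\quad\text{for all }v\in C. \tag{6}$$

If $g$ is Lipschitz on $C$, with a constant $L>\sigma$, then $x\mapsto\Pi_C(x-\sigma L^{-2}g(x))$ is a contraction of $C$ with constant $(1-\sigma^2/L^2)^{1/2}$. Its fixed point satisfies (6), by (2). In general, the standard mollifications of $g$ are smooth, are strongly monotone with the same modulus, and converge to $g$ uniformly on $C$. Each has a solution of (6), and an accumulation point of these solutions satisfies (6) for $g$.

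Taking $v=0$ gives $\langle g(x),x\rangle\le0$. Hence

$$\sigma\|x\|^2\le\langle x,g(x)-g(0)\rangle\le\|x\|\,\|g(0)\|,$$

so $\|x\|<\rho$. For any $u\in\mathcal K^l$ we may therefore take $v=x+tu$ with small $t>0$, which gives $\langle g(x),u\rangle\ge0$. Thus $g(x)\in\mathcal K^l$, and consequently $\langle g(x),x\rangle=0$. $\square$

The next proposition is the central step.

**Proposition 3.1.** *Let $\sigma>0$, let $\Omega$ be a metric space, and let $G:\mathbb R^n\times\Omega\to\mathbb R^n$ be continuous. Suppose that $G(\cdot,p)$ has property $P(\sigma)$ for every $p\in\Omega$. Then SOCCP($G(\cdot,p)$) has exactly one solution, and this solution is continuous in $p$.*

**Proof.** We use induction on $m$, for all parameter spaces simultaneously.

Let $m=1$. Solutions exist by Lemma 3.1. If $x,x'$ are solutions for the parameters $p,p'$, then strong monotonicity and (4) give

$$\sigma\|x-x'\|^2\le\langle x-x',G(x,p')-G(x',p')\rangle\le\langle x-x',G(x,p')-G(x,p)\rangle.$$

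Hence $\sigma\|x-x'\|\le\|G(x,p')-G(x,p)\|$. Setting $p'=p$ proves uniqueness, and letting $p'\to p$ proves continuity.

Let $m>1$, and write $x=(u,v)$, where $u$ is the first block. Applying (5) to points that differ only in this block shows that $G_1(\cdot,v,p)$ is strongly monotone with modulus $\sigma$. By the case $m=1$, with parameter $(v,p)$, there is a unique $u=u(v,p)$ for which $(u,G_1(u,v,p))$ is complementary, and $u(v,p)$ is continuous. Define the continuous mapping

$$\widehat G(v,p):=(G_2,\dots,G_m)\bigl(u(v,p),v,p\bigr).$$

Then $(u,v)$ solves SOCCP($G(\cdot,p)$) if and only if $u=u(v,p)$ and $v$ solves SOCCP($\widehat G(\cdot,p)$) over the remaining $m-1$ cones. By the induction hypothesis, it suffices to check that $\widehat G(\cdot,p)$ has property $P(\sigma)$.

Given $v\ne v'$, put $x=(u(v,p),v)$ and $x'=(u(v',p),v')$. Complementarity holds in the first block at both points, so (4) gives

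$$\langle x_1-x_1',G_1(x,p)-G_1(x',p)\rangle\le0.$$

Since $\sigma>0$, the index supplied by (5) for $x,x'$ cannot be $1$. It is therefore one of $2,\dots,m$, and (5) is then exactly the condition required of $\widehat G(\cdot,p)$ at $v,v'$. $\square$

For $\varepsilon\ge0$, define the *natural residual*

$$H_\varepsilon(x):=x-[x-F_\varepsilon(x)]_+.$$

By (3), its zeros are the solutions of SOCCP($F_\varepsilon$). The following theorem contains (a). Expressing unique solvability through a homeomorphism is familiar from Megiddo and Kojima [10].

**Theorem 3.1.** *Let $F$ be continuous with the Cartesian $P_0$-property. For all $\varepsilon>0$ and $r\in\mathbb R^n$, the equation $H_\varepsilon(x)=r$ has exactly one solution $x(\varepsilon,r)$, and this solution is continuous in $(\varepsilon,r)$. In particular, $x(\varepsilon):=x(\varepsilon,0)$ is the unique solution of SOCCP($F_\varepsilon$) and is continuous on $(0,\infty)$.*

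**Proof.** Put $z=x-r$ and $G(z,\varepsilon,r):=F_\varepsilon(z+r)-r$. The equation becomes $z=[z-G(z,\varepsilon,r)]_+$, which by (3) is SOCCP($G(\cdot,\varepsilon,r)$). Translations of the argument and of the value preserve property $P(\sigma)$. Hence, for every $\sigma>0$, Proposition 3.1 applies with $\Omega=(\sigma,\infty)\times\mathbb R^n$. $\square$

## 4. Boundedness of the solution path

Since the projection is nonexpansive,

$$\|H_\varepsilon(x)-H_0(x)\|\le\varepsilon\|x\|. \tag{7}$$

Together with Theorem 3.1, this controls exact and inexact solutions at once.

**Proposition 4.1.** *Let $F$ be continuous with the Cartesian $P_0$-property, and let $\mathcal S^*$ be nonempty and bounded. If $\varepsilon_k>0$, $\varepsilon_k\to0$ and $H_{\varepsilon_k}(x^k)\to0$, then $\{x^k\}$ is bounded, its accumulation points lie in $\mathcal S^*$, and $\operatorname{dist}(x^k,\mathcal S^*)\to0$.*

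**Proof.** Choose $R$ so that $\mathcal S^*$ lies in the open ball $B:=\{x\mid\|x\|<R\}$. Then

$$\mu:=\min_{\|x\|=R}\|H_0(x)\|>0.$$

For $0<\varepsilon\le\mu/(2R)$, consider

$$U_\varepsilon:=\{x\mid\|H_\varepsilon(x)\|<\mu/2\}.$$

By Theorem 3.1, this set is the image of a ball under the continuous mapping $x(\varepsilon,\cdot)$, so it is connected. It meets $B$, because (7) gives $\|H_\varepsilon(x^*)\|\le\varepsilon\|x^*\|<\mu/2$ for $x^*\in\mathcal S^*$. It misses the boundary of $B$, where (7) gives $\|H_\varepsilon(x)\|\ge\mu-\varepsilon R\ge\mu/2$. Therefore $U_\varepsilon\subseteq B$.

For all large $k$ we thus have $x^k\in U_{\varepsilon_k}\subseteq B$, so the sequence is bounded. Now (7) gives $H_0(x^k)\to0$, so every accumulation point lies in $\mathcal S^*$. For a bounded sequence, this implies $\operatorname{dist}(x^k,\mathcal S^*)\to0$. $\square$

Assertion (b) follows directly.

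**Theorem 4.1.** *Let $F$ be continuous with the Cartesian $P_0$-property, and let $\mathcal S^*$ be nonempty and bounded. Then $\{x(\varepsilon)\mid0<\varepsilon\le\bar\varepsilon\}$ is bounded for every $\bar\varepsilon>0$, and*

$$\lim_{\varepsilon\downarrow0}\operatorname{dist}(x(\varepsilon),\mathcal S^*)=0.$$

**Proof.** Applying Proposition 4.1 to $x^k=x(\varepsilon_k)$, for arbitrary positive $\varepsilon_k\to0$, gives the limit. Since $\mathcal S^*$ is bounded, the path is then bounded on some interval $(0,\delta)$ with $\delta\le\bar\varepsilon$. On $[\delta,\bar\varepsilon]$ it is bounded by continuity. $\square$

## 5. Convergence of the inexact regularization method

The FB function on $\mathbb R^l\times\mathbb R^l$ and the merit function of SOCCP($F_\varepsilon$) are

$$\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y,\qquad \Psi_\varepsilon(x):=\frac12\sum_{i=1}^m\|\phi_{\rm FB}(x_i,F_i(x)+\varepsilon x_i)\|^2.$$

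Without its stopping test, the method of [11] is as follows.

**Algorithm 5.1.** For $k=0,1,2,\dots$, select $\varepsilon_k>0$ and $\tau_k\ge0$, and find any $x^k$ with $\Psi_{\varepsilon_k}(x^k)\le\tau_k$.

To apply Proposition 4.1, we only need to bound the natural residual by the FB function. Such a bound is due to Tseng [13] for $l=1$ and to Bi, Pan and Chen [1] for symmetric cones. We prove it directly. The first step below is also known, from [5].

**Lemma 5.1.** *For all $x,y\in\mathbb R^l$, $\ \|x-[x-y]_+\|\le2\|\phi_{\rm FB}(x,y)\|$.*

**Proof.** Put

$$w:=(x^2+y^2)^{1/2},\qquad\phi:=w-x-y,\qquad a:=w-y,\qquad b:=w-x.$$

We first show that $a,b\in\mathcal K^l$. This is clear for $l=1$. For $l>1$, write $\bar b=\|\bar b\|\omega$ with $\|\omega\|=1$, and set $c:=(1,-\omega)\in\mathcal K^l$ and $\lambda:=b_0-\|\bar b\|$. Then $\langle b,c\rangle=\lambda$ and $b\circ c=\lambda c$. Since $y^2=w^2-x^2=b\circ(2w-b)$,

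$$0\le\langle y^2,c\rangle=\langle 2w-b,b\circ c\rangle=2\lambda\langle w,c\rangle-\lambda^2.$$

As $\langle w,c\rangle\ge0$, this forces $\lambda\ge0$, that is, $b\in\mathcal K^l$. By symmetry, $a\in\mathcal K^l$.

The first coordinate of $w^2=x^2+y^2$ reads $\|w\|^2=\|x\|^2+\|y\|^2$. Therefore

$$\|\phi\|^2=2\bigl(\|w\|^2-\langle w,x+y\rangle+\langle x,y\rangle\bigr)=2\langle a,b\rangle.$$

Let $p:=[x-y]_+$ and $q:=p-(x-y)$. By (3), the pair $(p,q)$ is complementary. Also $a-p=b-q$, so

$$\|a-p\|^2=\langle a-p,b-q\rangle=\langle a,b\rangle-\langle a,q\rangle-\langle p,b\rangle\le\tfrac12\|\phi\|^2.$$

Since $x-p=(a-p)-\phi$, the triangle inequality completes the proof. $\square$

We now obtain (c), the main convergence theorem of [11]. As there, no relation between the rates of $\varepsilon_k$ and $\tau_k$ is required.

**Theorem 5.1.** *Let $F$ be continuous with the Cartesian $P_0$-property, and let $\mathcal S^*$ be nonempty and bounded. If $\varepsilon_k\to0$ and $\tau_k\to0$, then every sequence $\{x^k\}$ produced by Algorithm 5.1 is bounded, and all its accumulation points solve SOCCP($F$).*

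**Proof.** Applying Lemma 5.1 in each block gives

$$\|H_{\varepsilon_k}(x^k)\|^2\le8\Psi_{\varepsilon_k}(x^k)\le8\tau_k\to0.$$

The conclusion follows from Proposition 4.1. $\square$

## 6. Conclusions

The existence, boundedness and convergence theorems of Pan and Chen follow from one observation: property $P(\sigma)$, with $\sigma>0$, survives the elimination of a block. This reduces the regularized problem to the strongly monotone case, for any continuous mapping with the Cartesian $P_0$-property.

The same induction gives the continuity of $x(\varepsilon)$ for $\varepsilon>0$, which is among the questions raised in [11, Section 7]. When $\mathcal S^*$ is a single point, Theorem 4.1 also shows that the path converges to it. We have not addressed the further question in [11] of whether the path converges when $\mathcal S^*$ has more than one point.
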